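\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\cco}{\operatorname{cl\,conv}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\wto}{\rightharpoonup}

\title{A Short Proof of a Corrected Relaxation Theorem\\
for Multiple Fractional Control Problems of Sobolev Type}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the relaxation theorem of Debbouche, Nieto and Torres for nonlocal
fractional systems of Sobolev type with several controls and nonconvex,
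state-dependent constraints. Scalar examples show that the theorem is false as
stated. We give a short proof of a corrected version, in which the dynamics are
affine in the controls and the nonlocal term is small in a Lipschitz sense and
completely continuous in the controls. All the original conclusions then hold,
with one unavoidable exception: along an arbitrary minimizing sequence, a
running cost that is inactive in the maximum need not converge to its relaxed
value. The proof rests on one contraction estimate and one separation argument.
Under the same condition on the nonlocal term, it also treats nonaffine
dynamics with values in a separable reflexive space, provided that the
velocities are convexified together with the controls and the costs.
\end{abstract}

\section{Introduction}

Fractional derivatives describe evolutions that depend on their past, and
equations of Sobolev type describe those in which the time derivative acts on an
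operator applied to the state. When such a system is controlled under nonconvex
constraints, minimizing controls may oscillate faster and faster, and an optimal
control may fail to exist. Relaxation replaces the problem by a convexified one.
A relaxation theorem says that the new problem is solvable and that its
solutions are exactly the limits of minimizing sequences of the old one.

Tolstonogov proved theorems of this kind for evolution systems and differential
inclusions \cite{T03,T05}. For fractional equations, Liu and Fu \cite{LF}
studied the relaxation of trajectories when the control enters linearly, while
Liu, Liu and Fu \cite{LLF} and Liu and Xu \cite{LX} included an integral cost.
Debbouche and Nieto \cite{DN} considered nonlocal control conditions. Debbouche,
Nieto and Torres then stated a relaxation theorem for nonlocal systems of
Sobolev type with several controls and several costs
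\cite[Theorem~5.2]{DNT}; see also the survey \cite[Section~8]{survey}. That
theorem is our subject.

It cannot be proved as stated, because it is false. It fails when the dynamics
are not affine in the controls, it fails for general Lipschitz nonlocal terms,
and its last assertion fails for costs that do not attain the maximum being
minimized (Examples~\ref{ex:f}--\ref{ex:max}). We prove two corrected forms.
Both assume that the nonlocal term is small and completely continuous in the
controls. Theorem~\ref{thm:main} keeps the relaxed problem of \cite{DNT} and
assumes affine dependence on the controls. It recovers every original conclusion
except the one about inactive costs, where it computes the exact defect.
Theorem~\ref{thm:nonlinear} keeps the nonlinear dynamics of \cite{DNT} and
changes the relaxed problem instead. The assumptions on the constraints and the
costs are not strengthened.

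The argument of \cite{DNT} uses continuous selections of maps with decomposable
values, Schauder's theorem, a theorem of Scorza-Dragoni type, a singular
Gronwall inequality, property $(Q)$, a quoted density theorem, a semicontinuity
theorem for integral functionals, and the Dunford--Pettis theorem. The later
work \cite{PRR}, on a related first-order problem, also relies on continuous
selections and a topological fixed point theorem. We prove the density statement
in a few lines and need none of the other tools. The main point is that the
distance from a control to the admissible set is bounded by a multiple of its
constraint violation. This gives existence and approximation at once. We also
treat the running costs as unknowns, so that the objective is weakly continuous.
The theorem then reduces to minimizing a continuous function on a compact set
and on a dense subset of it.

The ingredients are classical. Oscillating along a frozen trajectory and then
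correcting is the scheme of Filippov and Wa\.zewski \cite{Fil,Waz}; see
\cite{Fra} for semilinear inclusions and \cite{Cer} for fractional Filippov
estimates. Lemma~\ref{lem:error} is Nadler's iteration \cite{Nad,Lim} in a
Bielecki norm \cite{Bie}. Multivalued contractions on spaces of selections are
used in \cite{KT,T99}, and for Volterra inclusions in \cite[Lemma~1]{Pie}.
Lemmas~\ref{lem:osc} and~\ref{lem:bipolar}, and the idea of adjoining the cost
to the control, are known; compare \cite{DNT} and
\cite[Propositions~3.4 and~3.5]{PRR}. Convexifying the velocities is the
classical form of relaxation \cite{War}, used for fractional systems in
\cite{RS}. Our contribution is the correction of the theorem and the short
route through these ideas.

Section~\ref{sec:2} contains the problems, the counterexamples and the corrected
assumptions. Section~\ref{sec:3} proves the auxiliary lemmas, and
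Section~\ref{sec:4} proves existence and compactness. The relaxation theorems
are in Section~\ref{sec:5}, and Section~\ref{sec:6} concludes.

\section{Preliminaries}
\label{sec:2}

Let $I=[0,a]$, $0<\beta<\alpha\le1$, $p=1/\beta$ and $p'=1/(1-\beta)$. Let
$X,Y,Z,T$ be real Banach spaces, with $T$ separable and reflexive. Products
carry the maximum norm, and vector functions are measurable in the strong sense.
For $u=(u_1,\dots,u_r)$, consider the system with Caputo derivative
\begin{equation}
\label{eq:system}
\begin{gathered}
L\,{}^C\!D_t^\alpha[Mx(t)]+Ex(t)=\hat f(t,x(t),u(t)),\qquad x(0)+h(x,B_ru_r)=x_0,\\
\hat f(t,x,u):=f(t,x,B_1(t)u_1,\dots,B_{r-1}(t)u_{r-1}).
\end{gathered}
\end{equation}
Let $\cR_U$ be the set of its mild solutions $z=(x,u)$
(Definition~\ref{def:mild}) with $u_i(t)\in U(t,x(t))$ a.e.\ for all $i$. Define
$\cR_c$ in the same way, with the closed convex hull $\cco U$ in place of $U$.

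Given $g_i:I\times X\times T\to\R$, let $g_i^{**}(t,x,\cdot)$ be the bipolar of
the function equal to $g_i(t,x,\cdot)$ on $U(t,x)$ and to $+\infty$ elsewhere.
Write $g(t,x,u)=(g_i(t,x,u_i))_{i\le r}$, and likewise $g^{**}$. The vectors of
costs are
\[
J(z)=\int_I g(t,x(t),u(t))\,dt,\qquad J^{**}(z)=\int_I g^{**}(t,x(t),u(t))\,dt .
\]
Fix a continuous $\Psi:\R^r\to\R$, nondecreasing in each variable. We study
\[
(P)\quad \inf_{z\in\cR_U}\Psi(J(z)),\qquad\qquad
(RP)\quad \inf_{z\in\cR_c}\Psi(J^{**}(z)).
\]
The problems of \cite{DNT} correspond to $\Psi=\max$.

The following conditions are implied by those of \cite{DNT}. They are required
for $t$ outside a fixed null set, which we ignore from now on. We write $d_H$
for the Hausdorff distance and $\|G\|=\sup_{w\in G}\|w\|$. A multifunction $G$
on $I$ is called measurable if every function $d(w,G(\cdot))$ is measurable.

\begin{itemize}
\item[(H0)] $L:D(L)\subset Z\to Y$ and $M:D(M)\subset X\to Z$ are linear
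bijections, $L^{-1}$ is bounded and $M^{-1}$ is compact. The linear operator
$E:D(E)\subset X\to Y$ is closed, and $D(M)\subset D(E)$.

\item[(H1)] $B_i\in L^\infty(I,\mathcal L(T,X))$. The map $f:I\times X^r\to Y$
is measurable in $t$ and Lipschitz in the other variables, uniformly in $t$,
and $f(\cdot,0)\in L^p(I,Y)$. We fix $\ell>0$ such that
$\|\hat f(t,x,u)-\hat f(t,y,v)\|\le\ell(\|x-y\|+\|u-v\|)$.

\item[(H3)] $U:I\times X\rightrightarrows T$ has nonempty closed values and is
measurable in $t$. For some $k>0$ and $a_3\in L^p(I)$, we have
$d_H(U(t,x),U(t,y))\le k\|x-y\|$ and $\|U(t,0)\|\le a_3(t)$.

\item[(H4)] $g$ is measurable in $t$. For some $k'\in L^1(I)$, $a_4\in L^p(I)$
and constants $k'',c_4$,
\begin{gather*}
\|g(t,x,u)-g(t,y,v)\|\le k'(t)\|x-y\|+k''\|u-v\|,\\
\|g(t,x,u)\|\le a_4(t)(1+\|x\|)+c_4\|u\|.
\end{gather*}
\end{itemize}
The remaining hypothesis of \cite{DNT}, called (H2) there, asks only that $h$ be
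Lipschitz with linear growth. It will be replaced below.

By the closed graph theorem, $A=-L^{-1}EM^{-1}$ is bounded on $Z$. The
characteristic operators of \cite[Definition~2.5]{DNT} are therefore the
Mittag-Leffler series
\[
S_\alpha(t)=M^{-1}\sum_{n\ge0}\frac{t^{\alpha n}A^n}{\Gamma(\alpha n+1)},\qquad
T_\alpha(t)=M^{-1}\sum_{n\ge0}\frac{t^{\alpha n}A^n}{\Gamma(\alpha n+\alpha)} .
\]
Put $K(t)=t^{\alpha-1}T_\alpha(t)L^{-1}$ and
\[
(\cK v)(t)=\int_0^tK(t-s)v(s)\,ds,\qquad
H(x,u)(t)=S_\alpha(t)M\bigl[x_0-h(x,B_ru_r)(t)\bigr].
\]
Here $h(x,B_ru_r)(t)$ may be a pointwise expression $h(x(t),B_r(t)u_r(t))$, as
in \cite{DNT}, or a functional of the whole pair $(x,B_ru_r)$ that does not
depend on $t$.

\begin{definition}
\label{def:mild}
A pair $(x,u)\in C(I,X)\times L^p(I,T^r)$ is a \emph{mild solution} of
\eqref{eq:system} if
\begin{equation}
\label{eq:mild}
x=H(x,u)+\cK\hat f(\cdot,x,u).
\end{equation}
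\end{definition}

By (H3), measurable controls that satisfy either constraint belong to $L^p$. The
definition in \cite{DNT} also lists the identity
$x(0)=x_0-h(x,B_ru_r)(t)$. For a functional $h$ it follows from
\eqref{eq:mild}. For a pointwise $h$ it overdetermines the system, since
$h(x,y)=\varepsilon x$ would force $x$ to be constant. We do not impose it; the
examples below are valid with or without it.

We write $\wto$ for weak convergence in $L^p$. The \emph{weak norm} is
\[
\|w\|_\omega=\sup_{0\le t_1\le t_2\le a}\Bigl\|\int_{t_1}^{t_2}w(t)\,dt\Bigr\|\le\|w\|_1 .
\]
For $\Psi=\max$, Theorem~5.2 of \cite{DNT} makes three assertions.
\begin{itemize}
\item[(C1)] $(RP)$ has a solution, and $\min_{\cR_c}J_i^{**}=\inf_{\cR_U}J_i$
for each $i$.
\item[(C2)] For each solution $(x_*,u_*)$ of $(RP)$, some minimizing sequence of
$(P)$ satisfies $x_n\to x_*$ uniformly, $u_n\wto u_*$,
$\|u_n-u_*\|_\omega\to0$ and, for all $i$,
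\begin{equation}
\label{eq:cost}
\|g_i(\cdot,x_n,u_{i,n})-g_i^{**}(\cdot,x_*,u_{i,*})\|_\omega\to0 .
\end{equation}
\item[(C3)] Each minimizing sequence of $(P)$ has a subsequence with
$x_n\to x_*$ uniformly and $u_n\wto u_*$, where $(x_*,u_*)$ solves $(RP)$ and
\eqref{eq:cost} holds for all $i$.
\end{itemize}

In the next three examples $X=Y=Z=T=\R$, $L=M=B_i=1$, $E=0$, $a=1$, $r=2$ and
$\Psi=\max$. All hypotheses of \cite{DNT} hold, and \eqref{eq:mild} reads
\[
x(t)=x_0-h(x(t),u_2(t))+\frac1{\Gamma(\alpha)}\int_0^t(t-s)^{\alpha-1}f(s,x(s),u_1(s))\,ds .
\]
Unless specified otherwise, $f$, $h$ and $x_0$ are zero.

\begin{example}[Nonaffine dynamics]
\label{ex:f}
Let $f(t,x,y)=|y|$, $U=\{-1,1\}$ and $g_1=g_2=x$. Every trajectory in $\cR_U$
equals $t^\alpha/\Gamma(1+\alpha)$, so $J_i=1/\Gamma(2+\alpha)$ on $\cR_U$. The
relaxed control $u=0$ gives $x=0$ and $J_i^{**}=0$, which is optimal. Thus (C1)
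and (C2) fail. So does the weak continuity of the solution map claimed in
\cite[Lemma~3.2]{DNT}.

In fact, (C1) fails for suitable $U$ and $g$ whenever $f=f(y)$ is Lipschitz and
not affine. Choose $y_0<\bar y<y_1$ and an affine $\psi$ that agrees with $f$ at
$y_0,y_1$ but not at $\bar y$. Take $U=\{y_0,y_1\}$ and
$g_1=\pm(x-c(t)\psi(u_1))$, where $c(t)=(1-t)^\alpha/\Gamma(1+\alpha)$. By
Fubini's theorem, both $J_1$ and $J_1^{**}$ equal
$\pm\int_I c(t)(f-\psi)(u_1(t))\,dt$. This vanishes on $\cR_U$, and for one
choice of sign it is negative at $u_1\equiv\bar y$.
\end{example}

\begin{example}[The nonlocal term]
\label{ex:h}
(a) If $h(x,y)=-x$ and $x_0=1$, the equation is $x(t)=1+x(t)$. Hence $\cR_c$ is
empty.

(b) Let $h(x,y)=\varepsilon y$ with any $\varepsilon>0$, $U=\{-1,1\}$ and
$g_1=g_2=|x|$. Then $x=-\varepsilon u_2$, so $J_i=\varepsilon$ on $\cR_U$,
whereas $J_i^{**}(0,0)=0$. Thus a small Lipschitz constant alone does not
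rescue (C1).
\end{example}

\begin{example}[An inactive cost]
\label{ex:max}
Let $U=[-1,1]$, $g_1=2$ and $g_2=1-|u_2|$. Every element of $\cR_U$ has
$\max(J_1,J_2)=2$, so the constant sequence $(x_n,u_n)=(0,0)$ is minimizing.
Along it $g_2=1$, while $g_2^{**}=0$ on $U$. Hence \eqref{eq:cost} fails in (C3)
for $i=2$.
\end{example}

To state the corrected hypotheses, we use for $\lambda\ge0$ the equivalent norms
\[
|x|_\lambda=\sup_{t\in I}e^{-\lambda t}\|x(t)\|,\qquad
\|w\|_{(\lambda)}=\Bigl(\frac1a\int_Ie^{-\lambda pt}\|w(t)\|^p\,dt\Bigr)^{1/p}
\]
on $C(I,X)$ and on $L^p$. Note that $\|x\|_{(\lambda)}\le|x|_\lambda$. Since
$(1-\alpha)p'<1$, we have $K\in L^{p'}$, and by dominated convergence
\[
\kappa_\lambda:=a^{1/p}\,\|e^{-\lambda\,\cdot}K\|_{p'}\to0\qquad(\lambda\to\infty).
\]
A map is \emph{completely continuous} if $u_n\wto u$ implies that the images of
$u_n$ converge in norm to the image of $u$.

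\begin{itemize}
\item[(H2$^*$)] $H$ maps $C(I,X)\times L^p(I,T^r)$ into $C(I,X)$, and each
$H(x,\cdot)$ is completely continuous. For some $\lambda,\eta_1,\eta_2\ge0$,
\begin{gather}
|H(x,u)-H(y,v)|_\lambda\le\eta_1|x-y|_\lambda+\eta_2\|u-v\|_{(\lambda)},\notag\\
\eta_1+k\eta_2+(1+k)\ell\kappa_\lambda<1.\label{eq:small}
\end{gather}
\item[(H5)] Each map $\hat f(t,x,\cdot)$ is affine.
\end{itemize}

\begin{remark}
\label{rem:h}
Suppose that $x_0$ and the values of $h$ lie in $D(M)$. Since
$\kappa_\lambda\to0$, condition (H2$^*$) holds in the following cases, however
large $a$, $k$ and $\ell$ are.
\begin{itemize}
\item[(i)] $h$ is constant. Take $\eta_1=\eta_2=0$.
\item[(ii)] $h=h(x(t))$ and
$\eta_1:=\operatorname{Lip}(Mh)\,\sup_I\|S_\alpha\|<1$. Take $\eta_2=0$. The
bound is sharp, since $\eta_1=1$ in Example~\ref{ex:h}(a).
\item[(iii)] $h$ is a functional, and $Mh$ is completely continuous in $u_r$ and
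has a sufficiently small Lipschitz constant, depending on the other data. Here
one first fixes $\lambda$ with $(1+k)\ell\kappa_\lambda<1$. An instance is
$Mh=\sum_{j=1}^NC_jx(t_j)+C_0\int_IB_ru_r\,dt$, with small
$C_j\in\mathcal L(X,Z)$ and $C_0$ compact.
\end{itemize}
\end{remark}

Besides basic functional analysis, we quote three textbook facts. In them, $W$
is a separable reflexive Banach space.
\begin{itemize}
\item[(F1)] $L^p(I,W)$ is separable and reflexive, with dual $L^{p'}(I,W^*)$
\cite[Chapter~IV]{DU}. Hence its bounded sets are metrizable and relatively
compact in the weak topology.
\item[(F2)] A multifunction $G:I\rightrightarrows W$ with nonempty closed values
is measurable if and only if $G(t)=\operatorname{cl}\{e_j(t):j\ge1\}$ for some
measurable functions $e_j$ \cite[Chapter~III]{CV}. We call $(e_j)$ a Castaing
sequence for $G$.
\item[(F3)] If $\gamma:W\to\R\cup\{+\infty\}$ is bounded below, then
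$\operatorname{epi}\gamma^{**}=\cco\operatorname{epi}\gamma$
\cite[Chapter~I]{ET}.
\end{itemize}
We also use two elementary properties of the weak norm. A sequence that is
bounded in $L^p(I,W)$ and converges in the weak norm converges weakly, because
step functions are dense in $L^{p'}(I,W^*)$. Conversely, weak convergence in
$L^p(I,\R^r)$ implies convergence in the weak norm, because the primitives
converge pointwise and are equicontinuous by H\"older's inequality.

\section{Auxiliary Results}
\label{sec:3}

We first solve the state equation for a given control.

\begin{lemma}
\label{lem:K}
Under \textup{(H0)}, the operator $\cK:L^p(I,Y)\to C(I,X)$ is compact, and
$|\cK v|_\lambda\le\kappa_\lambda\|v\|_{(\lambda)}$.
\end{lemma}

\begin{proof}
The estimate is H\"older's inequality, after writing
$e^{-\lambda t}=e^{-\lambda(t-s)}e^{-\lambda s}$. By the series for $T_\alpha$,
we have $K=M^{-1}K_0$ with $K_0\in L^{p'}(I,\mathcal L(Y,Z))$. Extend $K_0$ and
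$v$ by zero. Translation is continuous in $L^{p'}$, so the convolutions $K_0*v$
with $\|v\|_p\le1$ are uniformly bounded and equicontinuous. Since $M^{-1}$ is
compact, the Arzel\`a--Ascoli theorem applies to the functions
$\cK v=M^{-1}(K_0*v)$.
\end{proof}

\begin{lemma}
\label{lem:S}
Assume \textup{(H0), (H1), (H2$^*$)} and \textup{(H5)}. For each
$u\in L^p(I,T^r)$, equation \eqref{eq:mild} has a unique solution $x=\cS u$. The
map $\cS$ is completely continuous, and there is $q<1$ such that
\begin{equation}
\label{eq:q}
k\,|\cS u-\cS v|_\lambda\le q\,\|u-v\|_{(\lambda)}\qquad\text{for all }u,v.
\end{equation}
\end{lemma}

\begin{proof}
Let $P(x,u)$ be the right side of \eqref{eq:mild}, and put
$\theta_j=\eta_j+\ell\kappa_\lambda$. Lemma~\ref{lem:K} and (H2$^*$) give
\[
|P(x,u)-P(y,v)|_\lambda\le\theta_1|x-y|_\lambda+\theta_2\|u-v\|_{(\lambda)},
\qquad\theta_1+k\theta_2<1 .
\]
So $P(\cdot,u)$ is a contraction. Its fixed point $\cS u$ satisfies
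\[
(1-\theta_1)|\cS u-\cS v|_\lambda\le|P(\cS u,u)-P(\cS u,v)|_\lambda
\le\theta_2\|u-v\|_{(\lambda)} .
\]
This proves \eqref{eq:q} with $q=k\theta_2/(1-\theta_1)$. Now take
$v=u_n\wto u$. The middle term tends to zero, because $H(\cS u,\cdot)$ is
completely continuous and, by (H5), the map $v\mapsto\cK\hat f(\cdot,\cS u,v)$
is a constant plus a compact linear operator.
\end{proof}

Nothing more about the equation is needed. We record what will be used, so that
the argument can be applied twice.

\medskip\noindent\textbf{Standing assumptions (S).}
The space $V$ is separable and reflexive. The maps
$\Omega:I\times X\rightrightarrows V$ and $g:I\times X\times V\to\R^r$ satisfy
the conditions in (H3) and (H4). The map $\cS:L^p(I,V)\to C(I,X)$ is completely
continuous and satisfies \eqref{eq:q} with $q<1$.

\medskip
Under (H3), (H4) and the hypotheses of Lemma~\ref{lem:S}, these assumptions hold
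with $V=T^r$ and $\Omega=U^r$. Define
\[
F(t,x)=\{(u,g(t,x,u)):u\in\Omega(t,x)\}\subset V\times\R^r,\qquad F_c=\cco F .
\]

\begin{lemma}
\label{lem:F}
Under \textup{(S)}, both $G=F$ and $G=F_c$ have nonempty closed values and
satisfy the following.
\begin{itemize}
\item[(1)] For each $\rho$, there is $\varphi_\rho\in L^p(I)$ such that
$\|G(t,x)\|\le\varphi_\rho(t)$ whenever $\|x\|\le\rho$.
\item[(2)] $d_H(G(t,x),G(t,y))\le b(t)\|x-y\|$, where $b=k+k'+kk''\in L^1(I)$.
\item[(3)] For $x\in C(I,X)$, the multifunctions $\Omega(\cdot,x(\cdot))$ and
$G(\cdot,x(\cdot))$ are measurable.
\end{itemize}
\end{lemma}

\begin{proof}
The set $F(t,x)$ is the graph of a continuous map over a closed set. For $F$,
items (1) and (2) follow from (H3), (H4) and
$\|\Omega(t,x)\|\le a_3(t)+k\|x\|$. Taking closed convex hulls increases neither
norms nor Hausdorff distances. Approximating $x$ uniformly by step functions
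shows that $d(v,\Omega(\cdot,x(\cdot)))$ is measurable. If $(e_j)$ is a Castaing
sequence for $\Omega(\cdot,x(\cdot))$, the functions $(e_j,g(\cdot,x,e_j))$ form
one for $F(\cdot,x(\cdot))$. Their rational convex combinations form one for
$F_c(\cdot,x(\cdot))$.
\end{proof}

The next lemma says that fast switching produces the convex hull. Selections are
always understood to be measurable.

\begin{lemma}
\label{lem:osc}
Let $W$ be separable and reflexive. Let $G:I\rightrightarrows W$ be measurable,
with nonempty closed values and $\|G(\cdot)\|\le\varphi\in L^p(I)$. Then every
selection $w$ of $\cco G$ is a limit, in the weak norm, of selections of $G$.
\end{lemma}

\begin{proof}
Let $C$ be the closure, in $(L^p(I,W),\|\cdot\|_\omega)$, of the set of
selections of $G$. It is also closed in the $L^p$ norm. Put
$s_n(t)=(-1)^{\lfloor nt\rfloor}$. Then $\|s_ne\|_\omega\to0$ for every step
function $e$, and hence for every $e\in L^1(I,W)$, since
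$\|s_ne\|_\omega\le\|e\|_1$. If $v,v'$ are selections of $G$, so is
$\frac12(v+v')+\frac12s_n(v-v')$, and therefore $\frac12(v+v')\in C$. It follows
that $C$ is closed under midpoints, and so it is convex.

Suppose that $w\notin C$. By separation, there are $\xi\in L^{p'}(I,W^*)$ and
$\varepsilon>0$ such that $\int_I\langle\xi,w-v\rangle\,dt>a\varepsilon$ for all
$v\in C$. Take a Castaing sequence $(e_j)$ for $G$. Since $w(t)\in\cco G(t)$,
there is a least $j=j(t)$ with $\langle\xi(t),w(t)-e_j(t)\rangle<\varepsilon$.
The selection $v(t)=e_{j(t)}(t)$ gives a contradiction.
\end{proof}

Finally, $g^{**}$ describes the lower boundary of $F_c$. Inequalities between
vectors are componentwise.

\begin{lemma}
\label{lem:bipolar}
Assume \textup{(H3)} and \textup{(H4)}, and let $V=T^r$, $\Omega=U^r$.
\begin{itemize}
\item[(1)] If $(u,\tau)\in F_c(t,x)$, then $u\in(\cco U(t,x))^r$ and
$g^{**}(t,x,u)\le\tau$.
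\item[(2)] If $u\in(\cco U(t,x))^r$, then $(u,g^{**}(t,x,u))\in F_c(t,x)$.
\item[(3)] If $x(\cdot)$ is continuous and $u(\cdot)$ is measurable, then
$g^{**}(\cdot,x,u)$ is measurable.
\end{itemize}
\end{lemma}

\begin{proof}
The set $F(t,x)$ is a product of $r$ graphs, and $\cco$ commutes with finite
products, so we may take $r=1$. The set $F_c(t,x)$ is convex and weakly compact.
Hence its projection on $T$ is $\cco U(t,x)$, and
$F_c(t,x)+\{0\}\times[0,\infty)$ is closed and convex. The latter set is thus
the closed convex hull of $F(t,x)+\{0\}\times[0,\infty)$, which is
$\operatorname{epi}g^{**}(t,x,\cdot)$ by (F3). This gives (1) and (2).

For (3), take a Castaing sequence $(e_j)$ for $U(\cdot,x(\cdot))$ and a dense
sequence $(\xi_m)$ in $T^*$. Then
\[
g^{**}(t,x(t),u(t))=\sup_m\inf_j\bigl\{\langle\xi_m,u(t)-e_j(t)\rangle+g(t,x(t),e_j(t))\bigr\}.
\]
Countably many $\xi_m$ suffice because the infimum is Lipschitz in $\xi$, the
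set $U(t,x(t))$ being bounded.
\end{proof}

\section{Existence for Multiple Control Systems}
\label{sec:4}

Assume (S). We measure the constraint violation of $u\in L^p(I,V)$ by
\[
\delta(u)=\bigl\|\,d\bigl(u(\cdot),\Omega(\cdot,\cS u(\cdot))\bigr)\bigr\|_{(\lambda)}<\infty,
\]
and call $u$ \emph{admissible} if $\delta(u)=0$.

\begin{lemma}
\label{lem:error}
There is a constant $C_q$ such that, for every $v\in L^p(I,V)$, some admissible
$u$ satisfies $\|u-v\|_{(\lambda)}\le C_q\,\delta(v)$.
\end{lemma}

\begin{proof}
Fix $\mu>1$ with $\mu q<1$. Write $d(t)=d(v(t),\Omega(t,\cS v(t)))$, and take a
Castaing sequence $(e_j)$ for $\Omega(\cdot,\cS v(\cdot))$. Where $d(t)=0$, put
$v'(t)=v(t)$. Elsewhere, let $v'(t)$ be the first $e_j(t)$ within distance
$\mu d(t)$ of $v(t)$. Then $v'(t)\in\Omega(t,\cS v(t))$, so by (H3) and
\eqref{eq:q},
\[
\|v'-v\|_{(\lambda)}\le\mu\,\delta(v),\qquad
\delta(v')\le k|\cS v'-\cS v|_\lambda\le\mu q\,\delta(v).
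\]
Iterating $v\mapsto v'$ gives a Cauchy sequence. Its limit $u$ satisfies
$\|u-v\|_{(\lambda)}\le\mu\delta(v)/(1-\mu q)$. By (H3) and \eqref{eq:q} again,
$\delta$ is $(1+q)$-Lipschitz, so $\delta(u)=0$.
\end{proof}

Let $\cW$ be the set of pairs $(u,\tau)\in L^p(I,V\times\R^r)$ with
$(u(t),\tau(t))\in F(t,\cS u(t))$ a.e. These are the pairs
$(u,g(\cdot,\cS u,u))$ with $u$ admissible. Define $\cW_c\supset\cW$ in the same
way, with $F_c$ in place of $F$.

\begin{theorem}
\label{thm:compact}
Under \textup{(S)}, the set $\cW$ is nonempty, and $\cW_c$ is compact and
metrizable in the weak topology.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:error} shows that $\cW\ne\emptyset$. If $(u,\tau)\in\cW_c$, then
$\|u(t)\|\le a_3(t)+k\|\cS u(t)\|$, so by \eqref{eq:q},
\[
\|u\|_{(\lambda)}\le\|a_3\|_{(\lambda)}+k|\cS0|_\lambda+q\|u\|_{(\lambda)} .
\]
This bounds $u$, hence $\cS u$, and hence $\tau$ by Lemma~\ref{lem:F}(1).

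By (F1), it remains to show that $\cW_c$ is weakly sequentially closed. Let
$w_n=(u_n,\tau_n)\in\cW_c$ and $w_n\wto w=(u,\tau)$. The functional
\[
D(v)=\int_Id\bigl(v(t),F_c(t,\cS u(t))\bigr)\,dt
\]
is convex and continuous on $L^p(I,V\times\R^r)$, hence weakly lower
semicontinuous. By Lemma~\ref{lem:F}(2),
$D(w_n)\le\|b\|_1\|\cS u_n-\cS u\|_\infty\to0$. Thus $D(w)=0$, that is,
$w\in\cW_c$.
\end{proof}

\section{Main Results}
\label{sec:5}

For $(u,\tau)\in\cW_c$, put $\Phi(u,\tau)=\Psi(\int_I\tau\,dt)$. This function
is weakly continuous.

\begin{theorem}
\label{thm:dense}
Under \textup{(S)}, every element of $\cW_c$ is the limit of a sequence in
$\cW$, both weakly and in the weak norm. Consequently, $\Phi$ attains its
minimum on $\cW_c$, and $\min_{\cW_c}\Phi=\inf_{\cW}\Phi$.
\end{theorem}

\begin{proof}
Let $(u,\tau)\in\cW_c$ and $x=\cS u$. Lemma~\ref{lem:osc}, applied to
$F(\cdot,x(\cdot))$, gives selections $v_n$ of $\Omega(\cdot,x(\cdot))$ such
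that
\begin{equation}
\label{eq:frozen}
\|(v_n,g(\cdot,x,v_n))-(u,\tau)\|_\omega\to0 .
\end{equation}
The $v_n$ are bounded in $L^p$, so $v_n\wto u$. Hence
$\delta(v_n)\le k|\cS v_n-x|_\lambda\to0$. By Lemma~\ref{lem:error}, there are
admissible $u_n$ with $\|u_n-v_n\|_p\to0$. Then $u_n\wto u$, so $\cS u_n\to x$.
By (H4), the functions $\tau_n=g(\cdot,\cS u_n,u_n)$ satisfy
\[
\|\tau_n-g(\cdot,x,v_n)\|_1\le\|k'\|_1\|\cS u_n-x\|_\infty+k''\|u_n-v_n\|_1\to0 .
\]
With \eqref{eq:frozen}, this shows that $(u_n,\tau_n)\in\cW$ tends to $(u,\tau)$
in the weak norm. It also converges weakly, since $\cW$ is bounded. The last
assertion follows from Theorem~\ref{thm:compact}.
\end{proof}

We can now prove the corrected form of \cite[Theorem~5.2]{DNT}.

\begin{theorem}
\label{thm:main}
Assume \textup{(H0), (H1), (H2$^*$), (H3), (H4)} and \textup{(H5)}.
\begin{itemize}
\item[(i)] Problem $(RP)$ has a solution, and $\min(RP)=\inf(P)$. Moreover,
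$\min_{\cR_c}J_i^{**}=\inf_{\cR_U}J_i$ for each $i$.

\item[(ii)] For every $z_*=(x_*,u_*)\in\cR_c$, there are
$z_n=(x_n,u_n)\in\cR_U$ such that $x_n\to x_*$ uniformly, $u_n\to u_*$ weakly
and in the weak norm, and \eqref{eq:cost} holds for all $i$. If $z_*$ solves
$(RP)$, this sequence is minimizing for $(P)$.

\item[(iii)] Every minimizing sequence $z_n=(x_n,u_n)$ of $(P)$ has a
subsequence along which $x_n\to x_*$ uniformly and $u_n\wto u_*$, where
$z_*=(x_*,u_*)$ solves $(RP)$, and along which, for each $i$,
\begin{equation}
\label{eq:defect}
\lim_n\|g_i(\cdot,x_n,u_{i,n})-g_i^{**}(\cdot,x_*,u_{i,*})\|_\omega
=\lim_nJ_i(z_n)-J_i^{**}(z_*).
\end{equation}
In particular, \eqref{eq:cost} holds for the index $i$ in each of these cases:
\begin{itemize}
\item[(a)] $\Psi=\max$ and $i$ is active, that is, $J_i^{**}(z_*)=\min(RP)$;
\item[(b)] $J_i(z_n)\to\inf_{\cR_U}J_i$;
\item[(c)] $\Psi$ is strictly increasing in its $i$th variable, for instance
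when $\Psi$ is the sum.
\end{itemize}
\end{itemize}
\end{theorem}

\begin{proof}
Take $V=T^r$, $\Omega=U^r$ and $\cS$ from Lemma~\ref{lem:S}. By
Lemmas~\ref{lem:bipolar} and~\ref{lem:F}(1),
\begin{align}
(x,u)\in\cR_c&\ \Longrightarrow\ (u,g^{**}(\cdot,x,u))\in\cW_c,\label{eq:up}\\
(u,\tau)\in\cW_c&\ \Longrightarrow\ (\cS u,u)\in\cR_c\ \text{ and }\
g^{**}(\cdot,\cS u,u)\le\tau.\label{eq:down}
\end{align}

(i) Let $m=\min_{\cW_c}\Phi$. By Theorem~\ref{thm:dense}, $m=\inf(P)$. By
\eqref{eq:up}, $\Psi(J^{**})\ge m$ on $\cR_c$. Applying \eqref{eq:down} to a
minimizer of $\Phi$ shows that the value $m$ is attained. For the second
assertion, take $\Psi$ to be the $i$th coordinate.

(ii) Apply Theorem~\ref{thm:dense} to the pair given by \eqref{eq:up}, and put
$x_n=\cS u_n$. This gives all the stated convergences. In particular,
$J(z_n)\to J^{**}(z_*)$.

(iii) Put $\tau_n=g(\cdot,x_n,u_n)$. By Theorem~\ref{thm:compact}, along a
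subsequence $(u_n,\tau_n)\wto(u_*,\tau)\in\cW_c$, and then
$x_n\to x_*:=\cS u_*$. By \eqref{eq:down}, $z_*\in\cR_c$ and
$\gamma:=g^{**}(\cdot,x_*,u_*)\le\tau$. Hence
\begin{equation}
\label{eq:chain}
m\le\Psi\Bigl(\int_I\gamma\,dt\Bigr)\le\Psi\Bigl(\int_I\tau\,dt\Bigr)
=\lim_n\Psi(J(z_n))=m,
\end{equation}
so $z_*$ solves $(RP)$. Since $\tau_n\to\tau$ in the weak norm and
$\tau\ge\gamma$,
\[
\|\tau_{i,n}-\gamma_i\|_\omega\to\|\tau_i-\gamma_i\|_\omega=\int_I(\tau_i-\gamma_i)\,dt,
\]
which is \eqref{eq:defect}. In cases (a) and (b), we have
$\lim_nJ_i(z_n)\le J_i^{**}(z_*)$ by (i), so this integral vanishes. In case
(c), it vanishes because equality holds in \eqref{eq:chain}.
\end{proof}

Hypothesis (H5) was used only in Lemma~\ref{lem:S}. It can be dropped if the
right-hand side of the equation is regarded as one more control. Call
$(x,u,v,\tau)\in C(I,X)\times L^p(I,T^r\times Y\times\R^r)$ a \emph{generalized
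solution} if $x=H(x,u)+\cK v$ and, for a.e.\ $t$,
\[
(u(t),v(t),\tau(t))\in\cco\bigl\{\bigl(e,\hat f(t,x(t),e),g(t,x(t),e)\bigr):e\in U(t,x(t))^r\bigr\}.
\]
We identify $(x,u)\in\cR_U$ with the generalized solution
$(x,u,\hat f(\cdot,x,u),g(\cdot,x,u))$.

\begin{theorem}
\label{thm:nonlinear}
Assume \textup{(H0), (H1), (H2$^*$), (H3)} and \textup{(H4)}, and let $Y$ be
separable and reflexive.
\begin{itemize}
\item[(i)] The function $\Psi(\int_I\tau\,dt)$ attains its minimum over the
generalized solutions, and this minimum equals $\inf(P)$.
\item[(ii)] Every minimizer is the limit of a minimizing sequence of $(P)$. The
convergence is uniform for $x$, and holds weakly and in the weak norm for
$(u,v,\tau)$.
\item[(iii)] Every minimizing sequence of $(P)$ has a subsequence converging to
a minimizer. The convergence is uniform for $x$, weak for $(u,v,\tau)$, and in
the weak norm for $\tau$.
\end{itemize}
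\end{theorem}

\begin{proof}
Put $c=\ell(1+k)/k$, and give $V=T^r\times Y$ the norm $\max(\|u\|,\|v\|/c)$.
Let
\[
\Omega(t,x)=\{(u,\hat f(t,x,u)):u\in U(t,x)^r\}.
\]
By the choice of $c$, this multifunction is $k$-Lipschitz in $x$. The other
conditions in (H3) follow from (H1) and (H3), as in Lemma~\ref{lem:F}. The map
$g$, regarded as independent of $v$, satisfies (H4).

For $w=(u,v)\in L^p(I,V)$, let $\cS w$ be the fixed point of the contraction
$x\mapsto H(x,u)+\cK v$. For $w'=(u',v')$,
\[
(1-\eta_1)|\cS w-\cS w'|_\lambda
\le|H(\cS w,u)-H(\cS w,u')|_\lambda+|\cK(v-v')|_\lambda
\le(\eta_2+c\kappa_\lambda)\|w-w'\|_{(\lambda)} .
\]
The first inequality, (H2$^*$) and Lemma~\ref{lem:K} show that $\cS$ is
completely continuous. The second gives \eqref{eq:q} with
$q=k(\eta_2+c\kappa_\lambda)/(1-\eta_1)$, and $q<1$ by \eqref{eq:small}. Thus
(S) holds. The map $(w,\tau)\mapsto(\cS w,w,\tau)$ identifies $\cW$ with $\cR_U$
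and $\cW_c$ with the set of generalized solutions. All three assertions now
follow from Theorems~\ref{thm:compact} and~\ref{thm:dense}.
\end{proof}

\begin{remark}
The condition on $Y$ is automatic under the hypotheses of \cite{DNT}. There
$L^{-1}$ is compact and $Z=\operatorname{Im}M\subset D(L)$. So $L^{-1}:Y\to Z$
is a compact bijection of Banach spaces, and $Y$ is finite-dimensional. Our
proofs do not use this, and (H0) allows infinite-dimensional spaces.
\end{remark}

\section{Conclusions}
\label{sec:6}

The relaxation theorem of \cite{DNT} is false under its original hypotheses. It
holds for dynamics that are affine in the controls and nonlocal terms satisfying
(H2$^*$), once the convergence of running costs in its converse part is
restricted to the active indices. Under (H2$^*$), the nonaffine dynamics of
\cite{DNT} can be kept by convexifying the velocities as well. Both results come
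from one fact: the admissible pairs of controls and running costs are dense in a
weakly compact set of convexified pairs. The fractional and Sobolev structure
enters the proof only through the compact convolution operator of
Lemma~\ref{lem:K}.

\end{document}
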